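# Computational Limits of Maximum-Variance-Reduction Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-variance-reduction stratification (MVRS) cuts a dataset into $k$ equal strata along the first principal component of the influence function. We determine how much of the true maximum reduction in total variance can be guaranteed in polynomial time, for strata of equal sampling probability and with the dimension part of the input. We give two randomized algorithms that apply to every dataset. As $k\to\infty$, the first finds a linear stratification variable with an expected share $(1-o(1))/k$ of the maximum. The second finds strata of general shape with a share $(2-o(1))(\log k)/k$. Under the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both shares are asymptotically optimal within a factor of two. Under the same assumptions, no efficient algorithm can always find a direction that beats MVRS by a factor $1+\varepsilon$, even when some direction beats it by a factor $(k-1)/2$. Under a conjecture on the spiked Wishart model, both leading constants are sharp.

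**Keywords:** Hardness of approximation, Optimal subsampling, Semidefinite programming, Small-set expansion

## 1 Introduction

When a dataset is too large to fit repeatedly, an estimator can be computed from a weighted random subsample. Its accuracy depends on the sampling probabilities, whose optimal choice is well understood (Wang et al., 2018). Wang et al. (2026) showed that stratifying the draws never increases the asymptotic variance. Their MVRS method forms $k$ strata from the quantiles of the first principal component of the influence function. That component has maximal variance, but it need not give the maximal variance *reduction*. We ask how much better an efficient method could do.

Stratification directions have long been optimized in Monte Carlo integration (Glasserman et al., 1999; Etoré et al., 2011), and Takei et al. (2026) optimize tree-shaped strata. The closest results on approximability come from elsewhere.

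- For two strata and symmetric data, the problem is that of maximizing a positive semidefinite form over signs. The ratio $2/\pi$ is attainable (Nesterov, 1998) and is NP-hard to exceed (Briët et al., 2017).
- For $k$ groups with no size constraint, maximizing the sum of squared group totals is a kernel clustering problem. Its approximation ratio is bounded below uniformly in $k$ (Khot and Naor, 2009).
- For a single group, Hopkins and Li (2019) showed that certifying that no small subset has a large mean is as hard as small-set expansion. Ghoshal and Lee (2022) obtained tight orders for densest subgraphs of prescribed relative size under the same hypothesis.

These results do not determine the attainable ratio for $k$ equal strata, and we know of none that does.

We prove the following bounds on the share of the maximum that can be guaranteed in polynomial time. Each entry holds up to a factor $1+o(1)$ as $k\to\infty$.

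| Output | Attained on all data | Limit under small-set expansion and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | Limit under the Wishart conjecture |
|---|---|---|---|
| Quantiles of a linear variable | $1/k$ | $2/k$ | $1/k$ |
| Arbitrary equal strata | $2(\log k)/k$ | $4(\log k)/k$ | $2(\log k)/k$ |

MVRS attains the first row when its score has bounded kurtosis, and it has no guarantee otherwise. Subject to the stated hypotheses, a better choice of direction can therefore remove the sensitivity to heavy tails, but it cannot improve the order of the guarantee. Abandoning linear variables gains a factor of order $\log k$ and no more.

Section 2 formulates the problem and analyzes MVRS. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 a discussion. Proofs are collected in the Appendix.

## 2 Theoretical Framework and the Guarantee of MVRS

### 2.1 The Stratification Problem

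Let $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ be the influence values of an M-estimator at the full-data estimate, so that $\sum_i\varphi_i=0$. Every centered collection of vectors arises in this way, from the sample mean. Let $\pi_i>0$ be sampling probabilities, let $I$ be an index with law $\pi$, and put
$$y_i=\frac{\varphi_i}{N\pi_i},\qquad Y=y_I,\qquad \Sigma=\operatorname{Cov}(Y).$$
Then $\mathbb EY=0$. We write $\lambda_1$ for the largest eigenvalue of $\Sigma$.

A *stratification* is a label $J$, uniform on $\{1,\dots,k\}$ with $k\ge2$, specified by the numbers $f_{ij}=\mathbb P(J=j\mid I=i)$. Put
$$\mu_j=\mathbb E(Y\mid J=j),\qquad B=\frac1k\sum_{j=1}^k\mu_j\mu_j^\top .$$
With equally many draws per stratum, the scaled covariance of the linearized subsample estimator falls from $\Sigma$ to $\mathbb E\operatorname{Cov}(Y\mid J)=\Sigma-B$. These are the matrices $\mathbf V_N^{\rm sub}$ and $\mathbf V_N^{\rm str}$ of Wang et al. (2026). We measure the improvement by
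$$G(J)=\operatorname{tr}B=k\sum_{j=1}^k\big\|\mathbb E[Y\,1\{J=j\}]\big\|^2. \tag{1}$$
When $\Sigma$ is invertible, we also use the ratio of generalized variances $D(J)=\det(\Sigma-B)/\det\Sigma$.

A stratification is *linear along* $u\ne0$ if there are cut points $-\infty=t_0\le t_1\le\dots\le t_k=\infty$ such that $t_{J-1}\le u^\top Y\le t_J$. Ties may be broken arbitrarily. Let $G^*$ and $G^{\rm lin}$ be the maxima of $G$ over all stratifications and over linear ones. Let $G^{\rm mvrs}$ be the value along a top eigenvector of $\Sigma$.

For uniform $\pi$, our strata have equal counts, as in the practical algorithm of Wang et al. (2026). For other $\pi$, they have equal probabilities, as in that paper's benchmark scheme.

The definition allows an observation to be split between strata. This makes no difference to $G^*$ when $\pi$ is uniform and $k$ divides $N$. Indeed, for any vectors $c_1,\dots,c_k$, the Cauchy–Schwarz inequality gives
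$$\mathbb E\langle Y,c_J\rangle\le \sqrt{G(J)}\,\Big(\frac1k\sum_j\|c_j\|^2\Big)^{1/2}. \tag{2}$$
Given $J$, maximizing $\mathbb E\langle Y,\mu_{J'}\rangle$ over $J'$ is a transportation problem with an integral solution. By (2), that solution has $G(J')\ge G(J)$.

### 2.2 The Principal Direction

**Proposition 1.**

(a) *If the first principal component of $Y$ has kurtosis $\kappa$, then*
$$G^{\rm mvrs}\ge\big(1-\sqrt{\kappa/k}\big)\lambda_1,\qquad G^*\le(k-1)\lambda_1 .$$

(b) *For every $k$, the ratio $G^{\rm mvrs}/G^{\rm lin}$ can be arbitrarily small, even with $d=2$ and uniform $\pi$.*

The normal distribution will serve as a reference. Let $\xi$ be standard normal, and let $h(\xi)$ be its conditional mean given which of the $k$ equiprobable quantile intervals contains it. Define
$$\nu_k=\mathbb E h(\xi)^2=\mathbb E[\xi h(\xi)].$$
Then $0<\nu_k<1$, and the proof of part (a) gives $\nu_k\ge1-\sqrt{3/k}$.

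## 3 Stratification with a Guaranteed Share of the Maximum

### 3.1 Relaxation

We use a variant of the clustering relaxation of Peng and Wei (2007):
$$s=\max\Big\{\sum_{i,i'}\pi_i\pi_{i'}X_{ii'}\langle y_i,y_{i'}\rangle:\ X\succeq0,\ \ 0\le X_{ii'}\le1,\ \ \sum_{i,i'}\pi_i\pi_{i'}X_{ii'}\le\frac1k\Big\}. \tag{3}$$
A stratification gives the feasible point $X_{ii'}=\sum_jf_{ij}f_{i'j}$, whose value is $G(J)/k$. Hence $s\ge G^*/k$.

The program can be solved to any prescribed relative accuracy in polynomial time, and we suppress this numerical error. Factor a solution as $X_{ii'}=\langle v_i,v_{i'}\rangle$ and put $T=\sum_i\pi_iy_iv_i^\top$. Then
$$s=\|T\|_F^2=\mathbb E\langle Y,Tv_I\rangle. \tag{4}$$

### 3.2 Algorithms

**Algorithm 1 (linear variable).** Draw a standard normal vector $g$ and stratify along $Tg$.

**Algorithm 2 (general strata).** Put $\rho=1-(1+\sqrt{\log k})^{-1}$.

*Step 1: Assignment.* Split each observation into $k^2$ copies of equal probability. Draw independent standard normal vectors $g_1,\dots,g_k$. Assign a copy of observation $i$ to the label $j$ that maximizes
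$$H_j=\sqrt\rho\,\langle g_j,v_i\rangle+\sqrt{1-\rho\|v_i\|^2}\;\xi_j .$$
The standard normal variables $\xi_j$ are drawn afresh for each copy.

*Step 2: Balancing.* Let $L_j/k$ be the probability assigned to label $j$. If $L_j>1$, remove the fraction $1-1/L_j$ of every copy with that label. Distribute all removed mass among the labels with $L_j<1$, in proportion to their deficits and independently of its origin.

Algorithm 1 is related to the robust principal components of McCoy and Tropp (2011), and Step 1 is a damped form of the rounding of Frieze and Jerrum (1997).

The difficulty lies in the equal sizes. The reduction we aim for is a small share of $G^*$, so moving even a few observations could in principle destroy it. Our analysis bounds the cost of balancing by the reduction that the output itself achieves.

### 3.3 Theoretical Properties

**Theorem 1.** *There are constants $a_k>0$ with $a_k\to1$ such that, for every dataset and every $\pi$, Algorithm 1 satisfies*
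$$\mathbb E\,G(J)\ge a_k\,s\ge \frac{a_k}{k}\,G^*.$$

**Theorem 2.** *There are constants $b_k>0$ with $b_k\to1$ such that, for every dataset and every $\pi$, Algorithm 2 satisfies*
$$\mathbb E\,G(J)\ge 2b_k\,s\log k\ge b_k\,\frac{2\log k}{k}\,G^*.$$

Neither theorem requires a moment condition or a relation among $N$, $d$ and $k$. The constants are explicit in Appendix B, although they converge slowly.

## 4 Lower Bounds

Throughout this section $k$ is fixed, $\pi$ is uniform, and $d$ grows with the input.

### 4.1 Worst-Case Hardness

For a vertex set $S$ in a regular graph, let $\Phi(S)$ be the probability that a random edge from a random vertex of $S$ leaves $S$.

**Assumption 1** (small-set expansion; Raghavendra and Steurer, 2010). *For every $\eta>0$ there is $\delta\in(0,\eta]$ for which it is NP-hard to distinguish the following cases for a regular graph on a vertex set $\mathcal V$.*

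- *Yes: some set of $\delta|\mathcal V|$ vertices has $\Phi\le\eta$.*
- *No: every set of $\delta|\mathcal V|$ vertices has $\Phi\ge1-\eta$.*

The restriction $\delta\le\eta$ loses nothing. Otherwise a random set would show that no large graph is a No instance.

Define
$$\gamma_k=\frac1k\sum_{j=1}^{k-1}j(j+1)\log\Big(1+\frac1j\Big).$$
Since $\log(1+1/j)>1/(j+1)$, we have $\gamma_k>(k-1)/2$.

**Theorem 3.** *Fix $k\ge2$ and $\varepsilon>0$. Consider datasets in which $k$ divides $N$, $\Sigma$ is invertible, $\lambda_1$ is simple, $\kappa\le3$ and $|G^{\rm mvrs}/\lambda_1-\nu_k|\le\varepsilon$. Under Assumption 1, it is NP-hard to distinguish the following cases.*

- *Yes: some linear stratification has $G\ge(\gamma_k-\varepsilon)\lambda_1$ and $D\le e^{-\gamma_k+\varepsilon}$.*
- *No: every linear stratification has $G\le(\nu_k+\varepsilon)\lambda_1$, and every stratification has $G\le(2\log k+\varepsilon)\lambda_1$ and $D\ge(1-\varepsilon)k^{-2}$.*

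**Corollary 1.** *Suppose Assumption 1 holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $k$ and $\varepsilon>0$, no randomized polynomial-time algorithm does any of the following on all inputs.*

(a) *Find, with probability at least $1/2$, a linear stratification with $G\ge(1+\varepsilon)G^{\rm mvrs}$ whenever $G^{\rm lin}\ge\frac{k-1}2G^{\rm mvrs}$.*

(b) *Return a linear stratification with $\mathbb EG\ge\frac2{k-1}G^{\rm lin}$.*

(c) *Return a stratification with $\mathbb EG\ge\frac{4\log k}{k-1}G^{\rm lin}$.*

(d) *Return, with probability at least $1/2$, a stratification with $D\le k^{-2}e^{(k-1)/2}\min_J D(J)$.*

Since $G^{\rm lin}\le G^*$, parts (b) and (c) also limit the attainable share of $G^*$. The quantities $G$ and $D$ are unchanged by replicating the data, so the results persist when $N$ exceeds any fixed power of $d$.

In the reduction, each observation is a normalized sum of rows of the adjacency matrix, with order $1/\delta$ terms. For a No graph, every projection of the data is nearly normal. For a Yes graph, $k-1$ hidden projections are nearly independent Poisson counts, and one linear score reveals the last nonzero count.

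The idea of sampling about $1/\delta$ vertices is due to Raghavendra and Steurer (2010). The link between expansion and the tails of linear functions appears in Barak et al. (2012) and Hopkins and Li (2019).

### 4.2 Sharp Constants

The remaining factor of two can be removed under an average-case hypothesis. Fix $\alpha,\tau\in(0,1)$ and put $d=\lfloor\alpha N\rfloor$. Consider two models for an $(N-d)\times N$ matrix $Z$.

- In the *null model*, the rows are independent $N(0,\mathbf I_N)$ vectors.
- In the *planted model*, labels $\ell_1,\dots,\ell_N$ are independent and uniform on $\{1,\dots,k\}$, and $\Xi$ is the $N\times k$ matrix with rows $\sqrt k(e_{\ell_i}-\mathbf 1/k)$. Given the labels, the rows of $Z$ are independent $N(0,\mathbf I_N-(1-\tau)\Xi\Xi^\top/N)$ vectors. On the vanishingly rare event that this matrix is not positive definite, the null model is used.

**Assumption 2.** *For all fixed $k,\alpha,\tau$, no randomized polynomial-time test distinguishes the two models with both error probabilities tending to zero.*

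This is the conjectured hardness of the negatively spiked Wishart model below its spectral threshold. Bandeira et al. (2020, 2021) support it with lower bounds for low-degree polynomials, and they show how to use it to hide a partition near a random subspace. The next theorem combines their construction with the lemmas behind Theorem 3. As is usual for this model, real arithmetic is treated as exact.

**Theorem 4.** *Under Assumption 2, for fixed $k\ge2$ and $\varepsilon>0$, no randomized polynomial-time algorithm does any of the following on all inputs.*

(a) *Return a linear stratification with $\mathbb EG\ge\big(\frac{\nu_k}{k-1}+\varepsilon\big)G^{\rm lin}$.*

(b) *Return a stratification with $\mathbb EG\ge\big(\frac{2\log k}{k-1}+\varepsilon\big)G^{\rm lin}$.*

(c) *Return, with probability at least $1/2$, a stratification with $D\le\varepsilon^{-1}\min_J D(J)$.*

Relative to the relaxation (3), the constants are sharp without any hypothesis.

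**Proposition 2.** *For every $k\ge2$ and $\varepsilon>0$ there is a dataset with*
$$s\ge1-1/k-\varepsilon,\qquad G^{\rm lin}\le\nu_k+\varepsilon,\qquad G^*\le2\log k+\varepsilon .$$

## 5 Conclusion and Discussion

Even when the principal score has light tails, the best stratification direction can beat it by a factor of order $k$. Under the hypotheses of Section 4, that gap cannot be closed efficiently in general. The attainable share of the maximum has order $1/k$ for linear variables and $(\log k)/k$ for general strata.

The lower bounds concern growing dimension. In the hard instances, $G^*$ is a vanishing fraction of $\operatorname{tr}\Sigma$. This is to be expected, since for fixed $k$ the residual trace in size-constrained clustering admits an approximation scheme (Ding and Xu, 2015). The bounds on $D$ show that the missed reduction still matters: the volume of the concentration ellipsoid is affected by a factor exponential in $k$.

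Our algorithms establish what polynomial time permits. They solve a semidefinite program and are not practical substitutes for a linear-time method.

Three questions remain open: whether the same guarantees hold in nearly linear time, whether Assumption 1 alone yields the sharp constants, and what the exact thresholds are for small $k$.

## References

Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7.

Bandeira, A. S., Banks, J., Kunisky, D., Moore, C., and Wein, A. S. (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

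Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13.

Ding, H. and Xu, J. (2015). A unified framework for clustering constrained data without locality property. *SODA*.

Etoré, P., Fort, G., Jourdain, B., and Moulines, E. (2011). On adaptive stratification. *Annals of Operations Research*, 189.

Frieze, A. and Jerrum, M. (1997). Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 18.

Ghoshal, S. and Lee, E. (2022). A characterization of approximability for biased CSPs. *STOC*.

Glasserman, P., Heidelberger, P., and Shahabuddin, P. (1999). Asymptotically optimal importance sampling and stratification for pricing path-dependent options. *Mathematical Finance*, 9.

Hopkins, S. B. and Li, J. (2019). How hard is robust mean estimation? *COLT*.

Khot, S. and Naor, A. (2009). Approximate kernel clustering. *Mathematika*, 55.

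McCoy, M. and Tropp, J. A. (2011). Two proposals for robust PCA using semidefinite programming. *Electronic Journal of Statistics*, 5.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18.

Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *STOC*.

Takei, T., Ikeda, S., and Takano, Y. (2026). Optimal multi-way decision trees for stratified sampling in online controlled experiments. arXiv:2609.23308.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Wang, H., and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

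Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113.

## Appendix A. Proof of Proposition 1

(a) We have $B\preceq\Sigma$, and $\sum_j\mu_j=0$ gives $\operatorname{rank}B\le k-1$. Thus $G^*\le(k-1)\lambda_1$.

Let $U$ be the standardized principal component and $J$ its quantile label. Clip $U$ to $[-t,t]$. The ranges of the clipped variable within the strata have total length at most $2t$, so its mean conditional variance is at most $t^2/k$. The clipping error is $(|U|-t)_+\le U^2/(4t)$. Hence
$$\{\mathbb E\operatorname{Var}(U\mid J)\}^{1/2}\le\min_{t>0}\Big(\frac t{\sqrt k}+\frac{\sqrt\kappa}{4t}\Big)=(\kappa/k)^{1/4}.$$
The claim follows from $G^{\rm mvrs}\ge\lambda_1\{1-\mathbb E\operatorname{Var}(U\mid J)\}$.

(b) Let $K$ be a large even multiple of $k$, and let $Y$ have two independent centered coordinates. The first is uniform on $K$ distinct symmetric values and has variance 2, with all but two of the values in $[-1/K,1/K]$. Its mean absolute value is at most $3/\sqrt K$. The second is uniform on $k$ distinct values and has variance 1.

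The MVRS label is a function of the first coordinate, so (1) gives $G^{\rm mvrs}\le9k/K$. Stratifying on the second coordinate gives $G^{\rm lin}\ge1$. ∎

## Appendix B. Proofs of Theorems 1 and 2

We may assume $s>0$. We use three standard Gaussian facts; for the last two, see O'Donnell (2014, Chapter 11).

**(F1)** If $Z\sim N(0,C)$ with $C\preceq b\mathbf I$, and an event $E$ has probability $1/k$, then $\mu=\mathbb E(Z\mid E)$ satisfies $\|\mu\|^2\le2b\log k$. To see this, take $x=\mu/b$ in the bound $e^{\langle x,\mu\rangle}\le k\,\mathbb Ee^{\langle x,Z\rangle}\le ke^{b\|x\|^2/2}$.

For the other two facts, let $H,H'$ be jointly normal standard vectors with cross-covariance $r\mathbf I$, where $0\le r\le1$. Let $E$ be a set of Gaussian measure $p$.

**(F2)** The difference $\mathbb P(H\in E,H'\in E)-p^2$ is a power series in $r$ with nonnegative coefficients and no constant term. In particular, it is at most $rp(1-p)$.

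**(F3)** By hypercontractivity, $\mathbb P(H\in E,H'\in E)\le p^{2/(1+r)}$.

**Lemma 1.** *Let $M$ be the maximum of $\|Tg\|$ over at most $k$ standard normal vectors $g$. Let $\mathcal E$ be any random variable with $\mathcal E^2\le2k$ and $\mathbb E\mathcal E^2\le\beta$, where $\beta\ge1/k$. Then*
$$\mathbb E(M^2\mathcal E^2)\le30\,s\beta\log k.$$

*Proof.* Let $\sigma_l$ be the singular values of $T$. Since $\sum_l\sigma_l^2=s$,
$$\mathbb Ee^{\|Tg\|^2/(4s)}=\prod_l\Big(1-\frac{\sigma_l^2}{2s}\Big)^{-1/2}\le\sqrt2 .$$
Using $(x-t)_+\le4s\,e^{(x-t)/(4s)}$, we obtain
$$\mathbb E(M^2\mathcal E^2)\le t\beta+2k\,\mathbb E(M^2-t)_+\le t\beta+8\sqrt2\,sk^2e^{-t/(4s)}.$$
For $t=12s\log k$, this is at most $12s\beta(1+\log k)\le30s\beta\log k$. ∎

**Proof of Theorem 1.** Let $h_1<\dots<h_k$ be the values of $h$, and let $z_1<\dots<z_{k-1}$ be its jump points. Put $\Delta_j=h_{j+1}-h_j$ and $p_j=1-j/k$. By (F1), $\sum_j\Delta_j=2h_k\le2\sqrt{2\log k}$.

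Let $H=\langle g,v_I\rangle+\sqrt{1-\|v_I\|^2}\,\xi$, where $\xi$ is an independent standard normal variable, and let $U=\langle Y,Tg\rangle$. Given $I$, the variable $H$ is standard normal and $\mathbb E(g\mid H,I)=v_IH$. By (4),
$$\mathbb E[U\,h(H)]=\nu_ks. \tag{5}$$

Now condition on $g$, and define
$$\Lambda(p)=\max\{\mathbb E(Uw\mid g):\ 0\le w\le1,\ \mathbb E(w\mid g)=p\}.$$
This function is concave and vanishes at 0 and 1. Therefore, for $0<p<1$,
$$\Lambda(\hat p)\le\Lambda(p)\max\Big\{\frac{\hat p}p,\frac{1-\hat p}{1-p}\Big\}\le\Lambda(p)\Big\{1+\frac{|\hat p-p|}{p(1-p)}\Big\}. \tag{6}$$
The output $J$ is a quantile label of $U$, so $\Lambda(p_j)=\mathbb E(U1\{J>j\}\mid g)$. Since $U$ is centered, two applications of (2) give
$$\Lambda(p_j)\le\sqrt{G(J)}\,\|Tg\|\sqrt{p_j(1-p_j)},\qquad
\sum_j\Delta_j\Lambda(p_j)=\mathbb E(Uh_J\mid g)\le\sqrt{G(J)}\,\|Tg\|\sqrt{\nu_k}.$$
Put $\hat p_j=\mathbb P(H>z_j\mid g)$ and
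$$\mathcal E=\frac1{2h_k}\sum_j\Delta_j\frac{|\hat p_j-p_j|}{\sqrt{p_j(1-p_j)}} .$$
Combining these bounds with (6),
$$\mathbb E[Uh(H)\mid g]\le\sum_j\Delta_j\Lambda(\hat p_j)\le\sqrt{G(J)}\,\|Tg\|\,\big(\sqrt{\nu_k}+2h_k\mathcal E\big). \tag{7}$$

Consider two copies of $H$ that share $g$ and use independent pairs $(I,\xi)$ and $(I',\xi')$. Given the indices, their correlation is $X_{II'}$. By (F2) and the constraints in (3),
$$\mathbb E(\hat p_j-p_j)^2\le p_j(1-p_j)/k.$$
Hence $\mathbb E\mathcal E^2\le1/k$. Also $\mathcal E^2\le2k$, because $p_j(1-p_j)\ge1/(2k)$.

Take expectations in (7), and apply (5), the Cauchy–Schwarz inequality and Lemma 1. This gives
$$\nu_ks\le\sqrt{\mathbb EG(J)}\,\sqrt s\,\Big(\sqrt{\nu_k}+\frac{16\log k}{\sqrt k}\Big).$$
The theorem follows with $a_k=\nu_k^2\big(\sqrt{\nu_k}+16k^{-1/2}\log k\big)^{-2}$. ∎

**Proof of Theorem 2.** Let $J_0$ be the label of a random copy after Step 1, and let $J$ be its final label. Put $c_j=Tg_j$ and $M=\max_j\|c_j\|$. Let $m_k$ be the expected maximum of $k$ independent standard normal variables, so that $m_k^2\sim2\log k$.

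For each copy, the $H_j$ are independent and standard normal, and $\mathbb E(g_j\mid H,I)=\sqrt\rho\,v_IH_j$. By (4),
$$\mathbb E\langle Y,c_{J_0}\rangle=\sqrt\rho\,m_ks. \tag{8}$$

We next control the loads. Put $\mathcal E^2=k^{-1}\sum_j(L_j-1)^2$, which is at most $k$. For two independently chosen copies with labels $J_0$ and $J_0'$,
$$\mathbb E\mathcal E^2=k\,\mathbb P(J_0=J_0')-1.$$
The same copy is chosen twice with probability at most $k^{-2}$, which contributes at most $1/k$.

For distinct copies, the score vectors have cross-covariance $\rho X_{II'}\mathbf I$. Let $\psi(r)$ be the value of $k\,\mathbb P(\text{same maximizer})-1$ at correlation $r$. By (F2) and (F3), for $0\le x\le1$,
$$0\le\psi(\rho x)\le x\,\psi(\rho)\le x\,k^{2-2/(1+\rho)}.$$
Since $\mathbb EX_{II'}\le1/k$,
$$\mathbb E\mathcal E^2\le k^{-(1-\rho)/(1+\rho)}+k^{-1}\le2k^{-(1-\rho)/2}. \tag{9}$$

Now condition on the collection $\mathcal G$ of all normal variables drawn by the algorithm. An overloaded stratum loses mass proportionally and receives none. The mass removed from it therefore has the same mean as the *final* stratum, namely $\mu_j$. Let $\bar c$ be the average of the $c_l$ weighted by the deficits. Then
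$$\mathbb E\big(\langle Y,c_{J_0}-c_J\rangle\mid\mathcal G\big)=\frac1k\sum_j(L_j-1)_+\langle\mu_j,c_j-\bar c\rangle\le2M\mathcal E\sqrt{G(J)}.$$
If no mass moves, the left side is zero and the bound still holds. Adding (2), we obtain
$$\mathbb E\big(\langle Y,c_{J_0}\rangle\mid\mathcal G\big)\le\sqrt{G(J)}\,\Big\{\Big(\frac1k\sum_j\|c_j\|^2\Big)^{1/2}+2M\mathcal E\Big\}.$$
Take expectations and use (8), (9), Lemma 1 and $\mathbb E\|c_j\|^2=s$. The result is
$$\sqrt\rho\,m_ks\le\sqrt{\mathbb EG(J)}\,\sqrt s\,\Big(1+16k^{-(1-\rho)/4}\sqrt{\log k}\Big).$$
Thus the theorem holds with
$$b_k=\frac{\rho\,m_k^2}{2\log k}\Big(1+16k^{-(1-\rho)/4}\sqrt{\log k}\Big)^{-2}.$$
This tends to 1, because $\rho\to1$ and $(1-\rho)\log k\sim\sqrt{\log k}$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Lemma 2 bounds the reduction when all projections are nearly normal. Lemma 3 turns an approximate label into a linear stratification. Lemma 4 extracts what we need from expansion.

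**Lemma 2.** *Let $Y_n$ be centered random vectors, of any dimensions, whose covariances satisfy $a\mathbf I\preceq\Sigma_n\preceq b\mathbf I$ with $a>0$. Suppose that, for every sequence of unit vectors $u_n$, each subsequential limit law of $u_n^\top Y_n$ is centered normal with variance at least $a$. Then any stratifications $J_n$ satisfy*
$$\limsup G(J_n)\le2b\log k,\qquad\liminf D(J_n)\ge k^{-2}.$$
*If the $J_n$ are linear, then $\limsup G(J_n)\le b\nu_k$.*

*Proof.* It suffices to prove the bounds along a further subsequence of any given subsequence.

Consider the span of the vectors $\mu_j$ and $\Sigma_n^{-1}\mu_j$, together with the stratification direction in the linear case. Its dimension is at most $2k+1$, and we may take it to be constant. If it is zero, the bounds are trivial. Otherwise let $Z_n$ be the coordinates of $Y_n$ in an orthonormal basis of the span. In the linear case, let the first basis vector be the stratification direction.

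Replacing $Y_n$ by $Z_n$ preserves the numbers $\|\mu_j\|$ and $\mu_j^\top\Sigma_n^{-1}\mu_l$. It therefore preserves $G$ and $D$.

Pass to a subsequence on which $(Z_n,J_n)\to(Z,J)$ in law and $\operatorname{Cov}(Z_n)\to\Sigma_\infty$. By the hypothesis and Fatou's lemma, $Z\sim N(0,C)$ with
$$a\mathbf I\preceq C\preceq\Sigma_\infty\preceq b\mathbf I.$$
Second moments are bounded, so the stratum means converge to those of $(Z,J)$. Let $B$ be the limiting between-strata matrix. The first bound now follows from (F1).

The mutual information of $Z$ and $J$ is at most $\log k$. The normal law maximizes entropy for a given covariance, and $\log\det$ is concave, so this information is at least $\frac12\log\{\det C/\det(C-B)\}$. Consequently
$$\lim D(J_n)=\det(\mathbf I-B^{1/2}\Sigma_\infty^{-1}B^{1/2})\ge\det(\mathbf I-B^{1/2}C^{-1}B^{1/2})\ge k^{-2}.$$

In the linear case, the first coordinate of $Z$ is a nondegenerate normal variable. The cut points converge to its quantiles, so $J$ is its quantile label. Thus $\mathbb E(Z\mid J=j)=h_jCe_1/\sqrt{C_{11}}$, and
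$$\operatorname{tr}B=\nu_k\,(C^2)_{11}/C_{11}\le b\nu_k .\qquad∎$$

For a label that is not exactly uniform, we define $G$ by the last expression in (1).

**Lemma 3.** *Let $\Sigma\preceq b\mathbf I$. Let $J^\circ$ be a label with $|\mathbb P(J^\circ\le j)-j/k|\le\beta$ for all $j$. Suppose that cutting $u^\top Y$ at some fixed thresholds gives a label $J'$ with $\mathbb P(J'\ne J^\circ)\le\beta$. Then every linear stratification $J$ along $u$ satisfies*
$$\big|\sqrt{G(J)}-\sqrt{G(J^\circ)}\big|\le2k\sqrt{b\beta}.$$

*Proof.* For each $j$, one of the events $\{J\le j\}$ and $\{J'\le j\}$ contains the other, and their probabilities differ by at most $2\beta$. Hence $\mathbb P(J\ne J^\circ)\le2k\beta$.

For any events $E$ and $E'$, the covariance bound gives
$$\|\mathbb E[Y(1_E-1_{E'})]\|^2\le b\,\mathbb P(E\triangle E').$$
Sum this over the strata and apply the triangle inequality in (1). The difference in the statement is then at most $\{2kb\,\mathbb P(J\ne J^\circ)\}^{1/2}$. ∎

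Let $A$ be the symmetric stochastic adjacency matrix of the graph. Inner products and norms of functions on $\mathcal V$ are taken under the uniform probability measure. We may assume that $\delta|\mathcal V|$ is an integer and at least 2.

**Lemma 4.** *In a No graph, every set $Q$ of measure at most $K\delta$, with $K\ge1$, satisfies $\|A1_Q\|^2\le12K^2\eta\delta$.*

*Proof.* Sets $S$ of measure $\delta$ satisfy $\langle1_S,A1_S\rangle\le\eta\delta$, and hence so do smaller sets. If $S$ has measure $m>\delta$, a uniformly random subset of measure $\delta$ retains each vertex or pair of vertices with probability at least $\delta^2/(2m^2)$. Thus every set of measure $m$ satisfies
$$\langle1_S,A1_S\rangle\le2\eta(\delta+m^2/\delta).$$

Let $0\le f\le1$ have mean at most $K\delta$, and include each vertex $w$ in $S$ independently with probability $f(w)$. Then $\mathbb Em^2\le(K^2+K)\delta^2$, so
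$$\langle f,Af\rangle\le\mathbb E\langle1_S,A1_S\rangle\le6K^2\eta\delta.$$
Apply this to $f=(1_Q+A1_Q)/2$. All terms in the expansion of $\langle f,Af\rangle$ are nonnegative, and the two cross terms sum to $\|A1_Q\|^2/2$. ∎

**Proof of Theorem 3.**

*Construction.* For $w\in\mathcal V$, define
$$x(w)=\sqrt{|\mathcal V|}\,\big(A_{w,\cdot}-|\mathcal V|^{-1}\mathbf 1\big)\in\mathbb R^{\mathcal V}.$$
If $u$ has Euclidean norm at most 1, then $u^\top x(w)=(Af)(w)$ for a centered function $f$ with $\|f\|\le1$. So, for uniform $w$, the vector $x(w)$ is centered and has covariance at most $\mathbf I$.

For $j=1,\dots,k-1$, put $r_j=\log(1+1/j)$ and $R_j=\lceil r_j/\delta\rceil$. With independent uniform vertices $w_{jl}$, define
$$W_j=R_j^{-1/2}\sum_{l=1}^{R_j}x(w_{jl}),\qquad W=(W_1,\dots,W_{k-1}).$$

Let $d=1+(k-1)|\mathcal V|$. There is an explicit family of polynomially many vectors in $\{\pm1\}^d$ whose uniform distribution has four-wise independent unbiased coordinates (Alon et al., 1986). Let $(\zeta_0,\zeta')$ be the sum of $R=\lceil1/\delta\rceil$ independent such vectors, divided by $\sqrt R$ and independent of $W$.

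For a constant $\sigma\in(0,1)$ to be chosen, put $b=1+2\sigma^2$ and
$$Y=\big(\sqrt b\,\zeta_0,\ W+\sigma\zeta'\big).$$
The dataset lists the value of $Y$ for every outcome of these finitely many uniform choices, each repeated $k$ times. For fixed $k$ and $\delta$, its size is polynomial in $|\mathcal V|$. Irrational scale factors may be replaced by rationals with relative error at most $\eta$, which changes none of the limits below.

*The MVRS value.* The covariance is block diagonal. Its first entry is $b$, and its other block lies between $\sigma^2\mathbf I$ and $(1+\sigma^2)\mathbf I$. So $\lambda_1=b$ is simple, and the principal component is the binomial variable $\sqrt b\,\zeta_0$, whose kurtosis is at most 3.

All other coordinates have conditional mean zero given $\zeta_0$. As $\eta\to0$, we have $R\to\infty$. The central limit theorem and Lemma 3, applied with the normal quantiles as thresholds, give $G^{\rm mvrs}\to b\nu_k$ uniformly over graphs.

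*The No case.* Fix $\sigma$, and take any sequence of No graphs with $\eta\to0$ and any unit vectors $u$. We verify the hypothesis of Lemma 2 with $a=\sigma^2$.

The contribution of $(\zeta_0,\zeta')$ to $u^\top Y$ is a normalized sum of $R$ independent, identically distributed centered variables. Their variance lies in $[\sigma^2,b]$. Their fourth moment is at most $3b^2$, by four-wise independence. Every subsequential limit of this contribution is therefore centered normal with variance at least $\sigma^2$.

The contribution of $W_j$ is $R_j^{-1/2}\sum_lF(w_{jl})$, where $F=Af$ is centered and $\|f\|\le1$. Put
$$t=\eta^{1/8},\qquad Q=\{|F|>t\sqrt{R_j}\}.$$
By Chebyshev's inequality, $Q$ has measure at most $K\delta$ with $K=1/(t^2r_j)\ge1$. Lemma 4 gives
$$\mathbb E(|F|1_Q)\le\langle|f|,A1_Q\rangle\le K\sqrt{12\eta\delta}.$$
After centering, the part of the sum that comes from $F1_Q$ thus has $L^1$ norm at most
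$$2K\sqrt{12\eta\delta R_j}=O_k(\eta^{1/4}).$$

The rest is a sum of independent centered terms, each bounded by $2t\to0$, with total variance at most 1. By Lindeberg's theorem, its subsequential limits are centered normal, possibly degenerate.

The $k$ contributions are independent, so Lemma 2 applies. The sequence of graphs was arbitrary. Hence the three No bounds hold for all No graphs once $\eta$ is small enough in terms of $k$, $\sigma$ and $\varepsilon$.

*The Yes case.* Let $S$ have measure $\delta$ and $\Phi(S)\le\eta$. Then $\|A1_S-1_S\|^2\le2\eta\delta$. Put
$$N_j=\#\{l:w_{jl}\in S\},\qquad\bar N_j=\frac{N_j-R_j\delta}{\sqrt{R_j\delta}}.$$
Let $e^{(j)}$ be the Euclidean unit vector proportional to $1_S$ in block $j$. Its inner product with $x(w)$ is $\{(A1_S)(w)-\delta\}/\sqrt\delta$. Since $A1_S-1_S$ is centered,
$$\mathbb E\big(\langle e^{(j)},Y\rangle-\bar N_j\big)^2\le2\eta+\sigma^2. \tag{10}$$

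As $\eta\to0$, the $N_j$ converge to independent Poisson variables with means $r_j$. Define
$$J^\circ=1+\max\{j:N_j\ge1\},$$
where the maximum of the empty set is 0. Then
$$\mathbb P(J^\circ\le j)\to\prod_{l=j}^{k-1}\frac l{l+1}=\frac jk.$$

If $l\le j$, the event $\{J^\circ=l\}$ forces $N_j=0$. If $l>j+1$, it is independent of $N_j$. Since $\bar N_j$ is centered,
$$\mathbb E[\bar N_j1\{J^\circ=l\}]\to
\begin{cases}-\sqrt{r_j}/k,& l\le j,\\ j\sqrt{r_j}/k,& l=j+1,\\ 0,& l>j+1.\end{cases}$$
The vectors $e^{(j)}$ are orthonormal. By (1) and (10), as $\sigma,\eta\to0$,
$$\liminf G(J^\circ)\ge\frac1k\sum_{j=1}^{k-1}r_j(j+j^2)=\gamma_k. \tag{11}$$

It remains to recover $J^\circ$ from one linear score. Fix an integer $q\ge2$ and put $P=\sum_jq^jN_j$. Suppose all $N_j<q$. Then $P=0$ when $J^\circ=1$, and $q^j\le P\le q^{j+1}-q$ when $J^\circ=j+1$. Cutting $P$ at the points $q^j-1$ therefore recovers $J^\circ$ with a margin of at least 1.

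Take $u=\sum_jq^j\sqrt{R_j\delta}\,e^{(j)}$. By (10), $u^\top Y$ equals $P$ plus a constant, up to an error with second moment $O_{k,q}(\eta+\sigma^2)$.

Choose $q$ large, then $\sigma$ small, then $\eta$ small. The hypotheses of Lemma 3 then hold with $\beta$ as small as we wish. Together with (11), this gives a linear stratification with $G\ge(\gamma_k-\varepsilon)\lambda_1$. For that stratification,
$$D=\det(\mathbf I-\Sigma^{-1}B)\le e^{-\operatorname{tr}(\Sigma^{-1}B)}\le e^{-G/\lambda_1}.$$

Finally, decrease $\eta$ so that the No bounds and the estimate of $G^{\rm mvrs}$ also hold, and take $\delta$ from Assumption 1. ∎

**Proof of Corollary 1.** Recall that $\nu_k<1$ and $\gamma_k>(k-1)/2$. Apply Theorem 3 with a sufficiently small tolerance.

On a Yes instance, each of the four algorithms would return a stratification that violates the corresponding No bound, with probability bounded away from zero. For (b) and (c), this uses $G\le(k-1)\lambda_1$ to pass from expectation to probability. On a No instance, no such stratification exists. Repeating the algorithm and evaluating its outputs would therefore place NP in BPP. ∎

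## Appendix D. Proofs of Theorem 4 and Proposition 2

We use three standard facts (Vershynin, 2018). Each holds with probability tending to one as $N\to\infty$ with $d=\lfloor\alpha N\rfloor$.

**(R1)** The singular values of a standard normal $m\times m'$ matrix, with $m\le m'\le N$, lie within $\sqrt m+o(\sqrt N)$ of $\sqrt{m'}$.

**(R2)** For $N$ independent identically distributed points in $\mathbb R^d$, the empirical and true probabilities of all half-spaces differ by $O(\sqrt\alpha)$.

**(R3)** Projection onto a uniformly random $d$-dimensional subspace of $\mathbb R^{N-1}$ multiplies all inner products among $N$ fixed vectors of norm at most 1 by $\alpha$, up to a uniform additive error $o(1)$.

**Proof of Theorem 4.** Given $Z$, let $\mathcal K$ be the image of $\ker Z$ under centering. It has dimension $d$ almost surely. Let the columns of $O$ be an orthonormal basis of $\mathcal K$, and let $y_i$ be the $i$th row of $\sqrt N\,O$. Then $\mathbb EY=0$ and $\Sigma=\mathbf I$. The linear functions of $Y$, viewed as vectors indexed by the observations, are exactly the elements of $\mathcal K$.

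Fix a small $\varepsilon'>0$. All statements below hold with probability tending to one.

*The null model.* The space $\mathcal K$ is distributed as the span of the centered columns of a standard normal $N\times d$ matrix $\Gamma$. Every unit projection of $Y$ is then the standardized version of $\Gamma w$ for some unit vector $w$.

Uniformly in $w$, the entries of $\Gamma w$ have mean at most $\|\Gamma^\top\mathbf 1\|/N\le2\sqrt\alpha$ in absolute value. By (R1), their second moment is $1+O(\sqrt\alpha)$. By (R2), every unit projection of $Y$ is therefore within Kolmogorov distance $O(\sqrt\alpha)$ of the standard normal law.

Lemma 2 with $a=b=1$ now shows that, for a sufficiently small fixed $\alpha$,
$$G^{\rm lin}\le\nu_k+\varepsilon',\qquad G^*\le2\log k+\varepsilon',\qquad\min_JD(J)\ge\frac1{2k^2}. \tag{12}$$

*The planted model.* Keep this $\alpha$, and let $J^\circ=\ell_I$. The nonzero eigenvalues of $\Xi\Xi^\top/N$ tend to 1. The vector $x_j=(1\{\ell_i=j\}-1/k)_i$ lies in the column span of $\Xi$, so $\|Zx_j\|^2\le2\tau N^2$.

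On the orthogonal complement of that span, $Z$ is a standard normal matrix. By (R1), the smallest nonzero singular value of $Z$ is at least
$$\sqrt{N-k}-\sqrt{N-d}-o(\sqrt N)\ge\alpha\sqrt N/3.$$
Thus the Euclidean distance from $x_j$ to $\ker Z$ is at most $\omega\sqrt N$, where $\omega=\sqrt{18\tau}/\alpha$. It follows that each indicator $1\{J^\circ=j\}$ is within $L^2$ distance $\omega$ of an affine function of $Y$.

Since $\Sigma=\mathbf I$, the quantity $\|\mathbb E[Y1\{J^\circ=j\}]\|^2$ is the squared norm of the projection of the centered indicator onto the linear functions. Hence
$$G(J^\circ)\ge k-1-k^2\omega^2-o(1).$$

The label $J^\circ$ is itself within $L^2$ distance $k^2\omega$ of an affine function of $Y$. Cutting that function at the half-integers recovers $J^\circ$, except with probability at most $4k^4\omega^2$. For a sufficiently small fixed $\tau$, Lemma 3 gives a linear stratification with $G\ge k-1-\varepsilon'$.

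For this stratification, $B\preceq\mathbf I$ has rank at most $k-1$. Its largest eigenvalue is therefore at least $1-\varepsilon'$, and we conclude that
$$G^{\rm lin}\ge k-1-\varepsilon',\qquad\min_JD(J)\le\varepsilon'. \tag{13}$$

*The test.* Take $\varepsilon'$ small in terms of $k$ and $\varepsilon$. By (13), any algorithm in the statement would violate (12) on planted data with probability bounded away from zero. Run it $N$ times, and declare the model planted if some output violates (12). Both error probabilities tend to zero, contrary to Assumption 2. ∎

**Proof of Proposition 2.** Use the null dataset above with $\varepsilon'=\varepsilon$, so that (12) gives the two upper bounds.

The space $\mathcal K$ is a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. Apply (R3) to the centered coordinate vectors. It gives $\|y_i\|^2=(1+o(1))d$ and $\langle y_i,y_{i'}\rangle=o(d)$, uniformly over $i\ne i'$. Put
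$$X_{ii'}=\frac1k+\Big(1-\frac1k\Big)\frac{\langle y_i,y_{i'}\rangle}{\max_l\|y_l\|^2}.$$
For large $N$, this matrix is positive semidefinite with entries in $[0,1]$. Its average entry is $1/k$, since $\sum_iy_i=0$. It is therefore feasible in (3), and its value is
$$\Big(1-\frac1k\Big)\frac{\|\Sigma\|_F^2}{\max_l\|y_l\|^2}=1-\frac1k-o(1).\qquad∎$$
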